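# Consistent Online Convex Optimization with a Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner with optimal regret on convex losses may have to change its decision $\Omega(\sqrt T)$ times. We ask how many of these changes must bring in a new decision when earlier ones can be kept in a cache. We consider Lipschitz convex losses in $d$ dimensions, with full information and a known horizon. Against an oblivious adversary, a cache of two points loaded $O(d\log T)$ times gives expected regret $O(\sqrt T)$, and $O(\log T)$ under strong convexity, with no dependence on $d$. Against an adaptive adversary, $2d+2$ points and $O(d^2\log T)$ loads give the same regret. On the unit ball, both load counts are optimal even with an unlimited cache, provided $T$ exceeds a fixed polynomial in $d$ and the strong convexity modulus is at most a third of the Lipschitz constant. The algorithms use exact integration and sampling, and we do not bound their running time.

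## 1 INTRODUCTION

Deploying a new solution is often more expensive than computing it. Karimi, Krause, Lattanzi and Vassilvitskii (2019) measured this expense by the *consistency cost*, the number of rounds in which the decision changes. For convex losses, their SOLO algorithm has regret $O(T^{1-\varepsilon/2})$ with $O(T^{(1+\varepsilon)/2})$ changes. Better exponents are known in fixed dimension, but regret $O(\sqrt T)$ requires $\Omega(\sqrt T)$ changes (Sherman and Koren, 2021).

One reason Karimi et al. give for limiting changes is their effect on caches. Seen this way, the consistency cost counts the misses of a cache with a single slot: returning to yesterday's solution costs as much as building a new one. In this work, we determine how far the cost falls when there are more slots.

For Lipschitz convex losses, full information and a known horizon, we prove the following.

- **A second slot gives an exponential improvement.** Against an oblivious adversary, two slots and $O(d\log T)$ loads give the regret rates of online gradient descent, for both convex and strongly convex losses (Theorem 7). With $O(d\log^2T)$ loads, the expected consistency cost is also $O(\sqrt{dT\log T}+d\log^2T)$ (Theorem 8).
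- **Adaptive adversaries cost a further factor of $d$.** If the adversary sees all past decisions, $2d+2$ slots and $O(d^2\log T)$ loads suffice (Theorem 10).
- **Both counts are optimal.** Take the unit ball and 1-Lipschitz losses with any strong convexity modulus in $[0,1/3]$. If $R\ge1$ and $T/R$ exceeds a fixed polynomial in $d$, regret $R$ requires $\Omega(d\log(T/R))$ distinct decisions against oblivious adversaries and $\Omega(d^2\log(T/R))$ against adaptive ones (Theorem 11). The upper bounds match this dependence on $R$.

At a high level, a player who holds two points can profit when the losses drift. We replace the cached points only after enough drift to guarantee progress. The accumulated profit then lets the player tolerate more drift before the next replacement.

### 1.1 Related Work

With one slot and an oblivious adversary, Anava et al. (2015) obtained $\tilde O(\sqrt T)$ regret and changes in fixed dimension, building on Geulen et al. (2010). Agarwal et al. (2023) achieve regret $\tilde O(\sqrt T+\sqrt d\,T/S)$ with $S$ expected changes. Sherman and Koren (2021) prove the lower bound $\Omega(T/S)$, and give regret $\tilde O(T/S^2)$ for smooth, strongly convex losses in fixed dimension. Against an adversary who sees the current decision, the minimax regret is $\Theta(T/\sqrt S)$ (Chen et al., 2020).

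The closest work is *A Few Experts Suffice* (2026), which established the separation between changes and distinct decisions for experts. It shows that $\operatorname{polylog}(N,T)$ out of $N$ experts suffice for regret $\tilde O(\sqrt T)$ against an oblivious adversary, and that $\Omega(\min\{\log N,T\})$ are needed. Applied to a net of a convex domain, that theorem gives $\operatorname{poly}(d,\log T)$ decisions and regret $\operatorname{poly}(d,\log T)\sqrt T$. We obtain the exact order of the number of decisions, use two slots, remove the extra factors from the regret, and reach logarithmic regret under strong convexity. Our result for adaptive adversaries has no analogue for experts, where the adversary can give loss one to every expert played so far.

Several of our tools have earlier sources. Playing a centroid, and the nested boxes of our first lower bound, come from offline convex optimization (Nemirovski and Yudin, 1983). Inverse-power potentials appear in Audibert and Bubeck (2009), mixtures over learning rates in Koolen and van Erven (2015), and strongly convex regularization of a sampling density in Agarwal et al. (2023). Negative regret pays for restarts in bandit convex optimization (Hazan and Li, 2016; Bubeck et al., 2017). Our adaptive lower bound uses the orthogonal gradients of Abernethy et al. (2008) and Chen et al. (2020), and freezes nearly tight constraints as in Lovett and Meka (2015).

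## 2 PRELIMINARIES

In round $t\in\{1,\dots,T\}$, the player selects $x_t\in\mathcal X$ and then observes the entire loss function $f_t$. Her regret is
$$\mathcal R_T:=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$
An *oblivious* adversary fixes the losses in advance. An *adaptive* adversary chooses $f_t$ after seeing $x_1,\dots,x_{t-1}$.

A player with $m$ slots maintains sets $\mathcal C_t\ni x_t$ of size at most $m$, starting from $\mathcal C_0=\emptyset$. We consider the consistency cost, the number of loads, and the number of distinct decisions:
$$\kappa_T:=\sum_{t=2}^T\mathbf 1_{x_t\ne x_{t-1}},\qquad \mathcal L_T:=\sum_{t=1}^T|\mathcal C_t\setminus\mathcal C_{t-1}|,\qquad \nu_T:=|\{x_1,\dots,x_T\}|.$$
Always $\nu_T\le\mathcal L_T$, and with one slot $\mathcal L_T=\kappa_T+1$. Our main upper bounds concern $\mathcal L_T$, and the matching lower bounds concern $\nu_T$.

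**Convex Setting** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior and Euclidean diameter $D$. Losses are $L$-Lipschitz and $\alpha$-strongly convex, where $\alpha=0$ is allowed. This implies $\alpha D\le2L$. Subgradients of the losses are chosen with norm at most $L$. The player knows these parameters and $T\ge3$. Online gradient descent has regret $O(R^\star)$, where
$$R^\star:=\min\{LD\sqrt T,\ (L^2/\alpha)\log T\}.$$

**Potential** Fix $q\ge d+1$. For a Lipschitz convex function $s$ on $\mathcal X$, define
$$\Psi(s):=\frac1{\operatorname{vol}\mathcal X}\int_{\mathcal X}s(x)^{-q}\,dx$$
if $\min s\ge0$, and $\Psi(s):=\infty$ otherwise. Shrinking $\mathcal X$ towards a minimizer of $s\ge0$ by a factor $\vartheta\in(0,1]$ gives
$$\Psi(s)\ge\vartheta^d\big(\min s+\vartheta(\max s-\min s)\big)^{-q}.\tag{1}$$
Letting $\vartheta\to0$ shows that $\Psi(s)$ is finite only if $\min s>0$.

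For positive $s$, let $\mu$ be the probability measure with density proportional to $s^{-q-1}$, and let $z$ be its centroid. We call $\tau=\tau(s):=\mathbb E_\mu[s]/q$ the *temperature*. It satisfies
$$\tau(s)\ge\frac{\min s}{q},\qquad \frac{d}{d\beta}\log\Psi(s+\beta)=-\frac1{\tau(s+\beta)}.\tag{2}$$

**Theorem 1** (Nguyen (2014), Theorem 1 with $r=1$). *Let $\varphi$ be positive and $C^2$, with positive definite Hessian, on an open convex subset of $\mathbb R^d$. Let $\pi$ be a probability measure on this set with density proportional to $\varphi^{-\beta}$, where $\beta>d+1$. Every locally Lipschitz $f\in L^2(\pi)$ satisfies*
$$\operatorname{Var}_\pi f\le\frac1{\beta-1}\,\mathbb E_\pi\big[\varphi\,\langle(\nabla^2\varphi)^{-1}\nabla f,\nabla f\rangle\big].$$

Taking $\beta=q+1$, we find that if $s$ is $(1/\eta)$-strongly convex and $f$ is $L$-Lipschitz, then
$$\operatorname{Var}_\mu(f/\tau)\le\sigma^2,\qquad\text{where }\sigma:=L\sqrt{\eta/\tau}.\tag{3}$$
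For nonsmooth $s$, extend $s-\|x\|^2/(2\eta)$ to a convex Lipschitz function on $\mathbb R^d$, mollify it, and pass to the uniform limit.

**Log-concave Lifting** Let $(X,\Lambda)$ have density proportional to $\lambda^{q-1}e^{-\lambda s(x)/\tau}$ on $\mathcal X\times(0,\infty)$. Integrating over $\lambda$ gives, for bounded $\phi$ and Lipschitz convex $\Delta$,
$$\mathbb E[\Lambda\phi(X)]=\mathbb E_\mu\phi,\qquad \frac{\Psi(s+\tau\Delta)}{\Psi(s)}=\mathbb E\,e^{-\Lambda\Delta(X)}.\tag{4}$$
We measure functions by the Orlicz norm
$$\|\phi\|_\psi:=\inf\{\epsilon>0:\mathbb E\,e^{\Lambda|\phi(X)|/\epsilon}\le2\},$$
which is monotone in $|\phi|$. Write $\phi_\pm:=\max\{\pm\phi,0\}$.

**Lemma 2.** *There is a universal constant $C_0$ such that:*

*(i) If $\phi$ is continuous and convex, then $\|\phi_-\|_\psi\le C_0\mathbb E_\mu|\phi|$. In particular, $\|\phi\|_\psi\le2C_0\mathbb E_\mu|\phi|$ for affine $\phi$.*

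*(ii) If $\Delta$ is Lipschitz and convex, $\Delta\ge\phi$, and $\|\phi\|_\psi\le1$, then*
$$\Psi(s+\tau\Delta)\le\big(1-\mathbb E_\mu\phi+\|\phi\|_\psi^2\big)\Psi(s).$$

*Proof.* Put $Y=\Lambda\phi(X)$. We may assume that $Y$ is not almost surely zero.

(i) The vector $(\Lambda X,\Lambda)$ has density proportional to $\lambda^{q-d-1}e^{-\lambda s(y/\lambda)/\tau}$ on a convex cone. The perspective of a convex function is convex. Hence this density is log-concave, and $Y$ is a convex function of the vector. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $u\mapsto\mathbb P(Y\le u)$ is log-concave.

Let $v=\mathbb E|Y|=\mathbb E_\mu|\phi|$. By Markov's inequality, $\mathbb P(Y\le4v)\ge3/4$ and $\mathbb P(Y\le-4v)\le1/4$. Log-concavity then gives $\mathbb P(Y\le-(4+8k)v)\le3^{-k}/4$ for all $k\ge0$. Integrating this tail proves the claim.

(ii) With $\epsilon=\|\phi\|_\psi\le1$,
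$$\mathbb Ee^{-Y}\le1-\mathbb EY+\sum_{k\ge2}\frac{\mathbb E|Y|^k}{k!}\le1-\mathbb EY+\epsilon^2\,\mathbb E\big[e^{|Y|/\epsilon}-1\big]\le1-\mathbb EY+\epsilon^2.$$
Now apply (4). □

*Note on notation.* Throughout, $\theta\in(0,1/4]$ is a sufficiently small universal constant. The constants $C_0$ and $C_1$ do not depend on $\theta$. Those hidden in $O(\cdot)$ may depend on $\theta$ but on nothing else.

## 3 THE COLO ALGORITHM

Given a target regret $R>0$ and any $x_0\in\mathcal X$, set
$$\Phi_t(x):=\frac{R\|x-x_0\|^2}{2D^2}+\sum_{u\le t}f_u(x),\qquad \frac1{\eta_t}:=\frac R{D^2}+\alpha(t-1),$$
$$M:=2+\frac{LDT}R,\qquad K:=\lceil q\log_2M\rceil.$$
The function $\Phi_{t-1}$ is $(1/\eta_t)$-strongly convex, and $\max\Phi_t-\min\Phi_t\le RM$.

The algorithm keeps a number $b$ that accounts for the player's expected loss, up to an affordable error. The *slack* $s=\Phi_t-b$ measures her lead over each fixed decision. As long as $\Psi(s)$ is finite, the slack is positive and the regret is small.

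Play is divided into phases, each of which uses few points. A *phase rule* starts from a positive, Lipschitz, $(1/\eta)$-strongly convex slack $s$ with $\sigma\le\theta^2$. It keeps $\mu,z,\tau,\sigma$ fixed, and works with the normalized losses and their tangents:
$$\hat f_t:=\frac{f_t-f_t(z)}\tau,\qquad l_t(x):=\langle g_t,x-z\rangle\le\hat f_t(x),\qquad g_t\in\partial\hat f_t(z).$$
By (3), both have standard deviation at most $\sigma$ under $\mu$.

**Definition 3.** After each round, a phase rule outputs a *charge* $\chi$ and decides whether to halt, both as deterministic functions of the losses seen. Let $I$ be the set of rounds it has played so far. The rule is *valid* if, for every fixed loss sequence and after every such round:

(a) $\mathbb E\sum_{t\in I}\hat f_t(x_t)\le\chi+O(\sigma^2|I|)$.

(b) The function $s':=s+\tau(\sum_{t\in I}\hat f_t-\chi)$ satisfies $\Psi(s')\le2\Psi(s)$. If the rule halts, then $\Psi(s')\le(1-\theta/8)\Psi(s)$.

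**Algorithm 1** Cached OnLine Optimization (COLO)

1. In rounds $t\le\min\{K,T\}$, play the minimizer of $\Phi_{t-1}$. If rounds remain, set $b\leftarrow\min\Phi_K-R$.
2. While rounds remain, let $t$ be the next one, and:
   - Lower $b$ by the least nonnegative amount for which $s=\Phi_{t-1}-b$ has $\tau(s)\ge\eta_tL^2/\theta^4$.
   - Run the phase rule from $s$, with $\eta=\eta_t$, until it halts. Interrupt it at the end of the game, or before a round $t'$ with $\eta_{t'}<\eta_t/2$.
   - Set $b\leftarrow b+\sum_{u\in I}f_u(z)+\tau\chi$.

The lowering step is well defined by continuity and (2), and it ensures $\sigma\le\theta^2$. The last step makes the new slack equal to $s'$.

**Analysis** We first show that any valid rule gives low regret with few phases (Proposition 4). We then construct a valid rule on two points (Lemma 5) and bound how often it moves between them (Lemma 6). Choosing $q$ gives the trade-offs (Theorems 7 and 8).

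### 3.1 Regret

**Proposition 4.** *With a valid rule and any fixed loss sequence, COLO has $O(K)$ phases, and*
$$\mathbb E[\mathcal R_T]\le\tfrac32R+O\Big(L^2\sum_{t=1}^T\eta_t\Big).$$

*Proof.* In the first $K$ rounds, strong convexity and the Lipschitz property give
$$\min\Phi_t\ge\min\Phi_{t-1}+f_t(x_t)-\eta_tL^2/2.\tag{5}$$
Since $\min\Phi_0=0$ and $\Phi_0\le R/2$, this settles the case $T\le K$. Assume $T>K$, so that also $T>q$.

The initial potential is at most $R^{-q}$. It stays finite by (b), so the slack stays positive.

We next bound the final potential from below. By (a) and the identity $\tau\sigma^2=\eta L^2$, a phase adds at least $\sum_{t\in I}\min f_t-O(\eta_1L^2|I|)$ to $b$. It therefore raises the slack at any point by at most $|I|(LD+O(\eta_1L^2))$. After a nonzero lowering of $b$, we have $\min s\le q\tau\le T\eta_1L^2/\theta^4$. Since $T\eta_1L^2\le RM^2$ and $\max s-\min s\le RM$, it follows that $\max s=O(RM^2)$ throughout. The net decrease of $\log\Psi$ is thus $O(q\log M)=O(K)$.

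As $\eta_1/\eta_T\le2M$, at most $1+\log_2(2M)$ phases are interrupted, and each raises $\log\Psi$ by at most $\log2$. Each halted phase reduces it by at least $\theta/8$. By (2), lowering $b$ by $\beta$ reduces it by at least $\beta\theta^4/(\eta_KL^2)$. Consequently there are $O(K)$ phases, and the total lowering is
$$O(K\eta_KL^2)=O\Big(L^2\sum_t\eta_t\Big).$$

Finally, sum (5) and (a), using $\eta\le2\eta_t$ within each phase. The total expected loss is at most $b+R+O(L^2\sum_t\eta_t)$, where $b$ has its final value. Positivity of the slack gives $b<\min\Phi_T\le\min_x\sum_tf_t(x)+R/2$. □

### 3.2 A Phase on Two Points

The rule below caches the centroid and one random point. It plays the random point only to the extent that this point has been outperforming the centroid.

Let $m_t:=\mathbb E_\mu\hat f_t\ge0$. Call round $t$ *flat* if $m_t\le3\sigma/\theta$, and *curved* otherwise. Over the rounds played so far in the phase, $k$ of which are curved, define
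$$F:=\sum_{\text{flat}}\hat f_t,\quad l:=\sum_{\text{flat}}l_t,\quad H:=\sum_{\text{curved}}(\hat f_t-m_t),\quad v:=\mathbb E_\mu l_+,\quad w:=\frac{k\sigma}\theta.$$
Since $l$ has mean zero, $\mathbb E_\mu l_-=v$ as well.

**Algorithm 2** The phase rule DUO

1. Draw $a\sim\mu$ and, independently, $U$ uniformly from $[0,1]$. Cache $\{z,a\}$ and set $p\leftarrow0$.
2. In each round, play $a$ if $U<p$, and $z$ otherwise.
3. After a flat round $t$, replace $p$ by the projection of $p-\hat f_t(a)/\theta$ onto $[0,1/2]$.
4. Halt once $v+w\ge\theta$. The charge is
$$\chi:=-\tfrac12\mathbb E_\mu F_-+\frac\theta8+\sum_{\text{curved}}m_t-w.$$

**Lemma 5.** *DUO is valid.*

*Proof.* The charge and the halting time do not depend on $a$ or $U$. Let $p_t$ be the value of $p$ in round $t$. The expected normalized loss in that round is $\mathbb E[p_t\hat f_t(a)]$.

On flat rounds, $p$ follows projected gradient descent with step $1/\theta$ on an interval of length $1/2$. The standard bound (Zinkevich, 2003) gives
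$$\sum_{\text{flat}}p_t\hat f_t(a)\le-\tfrac12F_-(a)+\frac\theta8+\frac1{2\theta}\sum_{\text{flat}}\hat f_t(a)^2.$$
For these rounds, $\mathbb E\hat f_t(a)^2\le\sigma^2+m_t^2=O(\sigma^2)$. On a curved round,
$$\mathbb E[p_t\hat f_t(a)]\le\frac{m_t+\sigma}2\le m_t-\frac\sigma\theta.$$
Summing proves (a).

For (b), note that one round changes $v$ by at most $\sigma$, or $w$ by at most $\sigma/\theta\le\theta$. Thus $v+w\le2\theta$, even when the rule halts. Also $\mathbb E_\mu|H|\le k\sigma=\theta w$.

Since $F\ge l$, we have $F_+\ge l_+$ and $F_-\le l_-$. Therefore
$$\sum_{t\in I}\hat f_t-\chi\ \ge\ \phi:=(l_+-F_-)-H_-+\Big(\tfrac12\mathbb E_\mu F_-+w-\frac\theta8\Big).$$
Using $\mathbb E_\mu F_-\le v$,
$$\mathbb E_\mu\phi\ge\frac v2+(1-\theta)w-\frac\theta8\ge\frac{v+w}2-\frac\theta8.$$

The first term of $\phi$ is bounded in absolute value by $|l|$, and $\mathbb E_\mu|l|\le4\theta$. The function $H$ is convex, with $\mathbb E_\mu|H|\le\theta$. The constant term has absolute value at most $2\theta$. Lemma 2(i) gives $\|\phi\|_\psi\le13C_0\theta$, and Lemma 2(ii) gives
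$$\frac{\Psi(s')}{\Psi(s)}\le1-\frac{v+w}2+\frac\theta8+(13C_0\theta)^2.$$
For small $\theta$, this is always at most $2$, and is at most $1-\theta/8$ when $v+w\ge\theta$. □

**Lemma 6.** *For a fixed loss sequence, DUO changes its decision between two consecutive rounds of a phase with probability $O(\sigma)$.*

*Proof.* Since $U$ is independent of $a$, the probability is $\mathbb E|p_{t+1}-p_t|$. This is zero after a curved round, and at most $(m_t+\sigma)/\theta=O(\sigma)$ after a flat one. □

### 3.3 Regret vs. Load Trade-offs

**Theorem 7** (Two slots). *Let $R\ge R^\star$. Against any oblivious adversary, COLO with DUO and $q=d+1$ uses two slots and has $\mathbb E[\mathcal R_T]=O(R)$. On every execution,*
$$\mathcal L_T=O\big(d\log(2+LDT/R)\big)=O(d\log T).$$

*Proof.* The initial rounds load at most $K$ points, and each phase loads at most two. Since $R^\star\ge LD/2$, we have $M\le2+2T$. The bound on the loads follows from Proposition 4.

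For the regret, we check that $L^2\sum_t\eta_t=O(R)$. If $R\ge LD\sqrt T$, this quantity is at most $L^2D^2T/R\le R$. If $R\ge(L^2/\alpha)\log T$, then $\alpha D\le2L$ gives
$$L^2\sum_t\eta_t\le\frac{L^2D^2}R+\frac{L^2}\alpha\log\Big(1+\frac{\alpha TD^2}R\Big)=O(R).\qquad\square$$

A larger exponent $q$ keeps the temperature high. This also controls the original consistency cost.

**Theorem 8** (Few loads and few changes). *Let $R\ge R^\star$ and $q=\lceil d\log_2(8M)\rceil$. Against any oblivious adversary, COLO with DUO has $\mathbb E[\mathcal R_T]=O(R)$, makes $O(d\log^2M)$ loads, and satisfies*
$$\mathbb E[\kappa_T]=O\Big(d\log^2M+L\sqrt{d\log M}\,\min\Big\{\frac{DT}R,\sqrt{\frac T{\alpha R}}\Big\}\Big).$$

*Proof.* The regret and the loads are bounded as above. At most $\log_2(2M)\le q$ interruptions precede any phase, so every phase starts with $\Psi(s)\le(2/R)^q$. Apply (1) with $\vartheta=1/(8M)$, for which $\vartheta^{d/q}\ge1/2$. This yields $\min s+R/8\ge R/4$, and hence $\tau\ge R/(8q)$.

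By Lemma 6, the expected number of changes within phases is $O(L\sqrt{q/R}\sum_{t>K}\sqrt{\eta_t})$. The sum is at most $\min\{TD/\sqrt R,\,2\sqrt{T/\alpha}\}$. The initial rounds and the phase boundaries add $O(K)$ changes. □

For convex losses, this recovers the bound of Agarwal et al. (2023) on the number of changes, up to the additive term, while using only $O(d\log^2T)$ points.

## 4 EXTENSION TO ADAPTIVE ADVERSARIES

An adaptive adversary learns the random point of DUO and can make it useless. We therefore cache points in all directions around $z$. We place them so close to $z$ that a convex loss cannot exceed its tangent at one of them without doing so on average under $\mu$.

**A Central Ellipsoid** Define
$$N(u):=\mathbb E_\mu|\langle u,x-z\rangle|,\qquad Q:=\mathbb E[\Lambda^2(X-z)(X-z)^\top].$$
By (4), Lemma 2(i), and the inequality $\mathbb E[\Lambda^2\phi(X)^2]\le2\|\phi\|_\psi^2$, we have $N(u)\le\|Q^{1/2}u\|\le3C_0N(u)$. With $C_1:=24C_0$ and $A:=Q^{1/2}/C_1$, this becomes
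$$8\|Au\|\le N(u)\le C_1\|Au\|.\tag{6}$$
The ellipsoid $\mathcal E:=\{z+A\xi:\|\xi\|\le1\}$ lies in $\mathcal X$, because for every $u$,
$$\|Au\|\le N(u)/2=\mathbb E_\mu\langle u,x-z\rangle_+\le\max_{x\in\mathcal X}\langle u,x-z\rangle.$$

Fix $y\in\mathcal E$ and let $h=\hat f_t-l_t$, so that $h\ge0$ and $h(z)=0$. Let $u$ be a subgradient of $\hat f_t$ at $y$, minus $g_t$. Then $u$ is a subgradient of $h$ at $y$, and $N(u)\le2\sigma$ by (3). Convexity and (6) give
$$0\le h(y)\le\langle u,y-z\rangle\le N(u)/8.$$
It follows that the function $r(x):=\langle u,x-y\rangle_+$ satisfies
$$r\le h,\qquad r(x)\le|\langle u,x-z\rangle|,\qquad \mathbb E_\mu r\ge\tfrac12N(u)-\tfrac18N(u).$$

Suppose $x_t$ is drawn from a finitely supported distribution $P_t$ on $\mathcal E$. Let $r_t$ and $\rho_t\le2\sigma$ be the averages of $r$ and $N(u)$ over $y\sim P_t$. Then
$$\mathbb E_{P_t}\hat f_t\le\mathbb E_{P_t}l_t+\frac{\rho_t}8,\qquad \hat f_t\ge l_t+r_t,\qquad \mathbb E_\mu r_t\ge\frac{3\rho_t}8,\qquad \|r_t\|_\psi\le2C_0\rho_t.\tag{7}$$

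**The Rule** Put $\gamma_t:=Ag_t$, so $\|\gamma_t\|\le\sigma$. We divide the phase into blocks. Let $\Gamma$ be the sum of the $\gamma_t$ in the phase so far. Let $B_1,B_2,\dots$ be their sums within the blocks, and let $B$ be the sum within the current block. Define
$$\Pi:=\|\Gamma\|^2+\sum_j\|B_j\|^2,\qquad\rho:=\sum_{t\in I}\rho_t,$$
where the sum over $j$ includes the current block.

**Algorithm 3** The phase rule CROSS

1. In each round, play $z+A\xi$, with $\xi$ drawn afresh:
   - With probability $1/3$, take $\xi=-(\Gamma-B)/\theta$.
   - Otherwise, draw $\xi\in\{0,\pm e_1,\dots,\pm e_d\}$ with mean $-B/\theta$.
2. After the round, start a new block if $\|B\|\ge\theta/\sqrt d$.
3. Halt once $\Pi/\theta+\rho\ge\theta$. The charge is $\chi:=-\Pi/(6\theta)+\rho/8$.

**Lemma 9.** *CROSS is valid. It uses $2d+2$ slots and at most $3d+1$ loads per phase.*

*Proof.* Before each round, $\|B\|_1\le\sqrt d\|B\|<\theta$, so the second distribution in step 1 exists. The vector $\Gamma-B$ is the value of $\Gamma$ at the start of the block. It is constant within the block and has norm less than $\theta$, so all decisions lie in $\mathcal E$.

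Each completed block contributes at least $\theta^2/d$ to $\Pi$, so at most $d$ blocks are played. We cache $z$, the $2d$ points $z\pm Ae_i$, and one point for the current block. This gives the bounds on slots and loads.

The mean of $\xi$ is $-(\Gamma+B)/(3\theta)$, and round $t$ changes $\Pi$ by $2\langle\gamma_t,\Gamma+B\rangle+2\|\gamma_t\|^2$. Therefore
$$\sum_{t\in I}\mathbb E_{P_t}l_t=-\frac\Pi{6\theta}+\frac1{3\theta}\sum_{t\in I}\|\gamma_t\|^2.$$
Together with (7), this proves (a).

One round changes $\sqrt\Pi$ by at most $\sqrt2\sigma$ and $\rho$ by at most $2\sigma$. Both therefore stay below $2\theta$, and $|\chi|\le\theta$. By (7),
$$\sum_{t\in I}\hat f_t-\chi\ge\phi:=\sum_{t\in I}(l_t+r_t)-\chi,\qquad \mathbb E_\mu\phi\ge\frac\Pi{6\theta}+\frac\rho4.$$
By (6), $\mathbb E_\mu|\sum_{t\in I}l_t|\le C_1\|\Gamma\|\le2C_1\theta$. Hence $\|\phi\|_\psi\le2C_0(2C_1+3)\theta$. The mean of $\phi$ is nonnegative, and it is at least $\theta/6$ when the rule halts. For small $\theta$, Lemma 2(ii) proves (b). □

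**Theorem 10** (Adaptive adversaries). *Let $R\ge R^\star$. Against any adaptive adversary, COLO with CROSS and $q=d+1$ uses $2d+2$ slots and has $\mathbb E[\mathcal R_T]=O(R)$. On every execution,*
$$\mathcal L_T=O\big(d^2\log(2+LDT/R)\big)=O(d^2\log T).$$

*Proof.* The distribution $P_t$ of $x_t$ is a deterministic function of $f_1,\dots,f_{t-1}$. Proposition 4 and the calculation in Theorem 7 show that, for every loss sequence,
$$\sum_t\mathbb E_{P_t}f_t-\min_x\sum_tf_t(x)=O(R).$$
In particular, this holds for the sequence produced by an adaptive adversary. Given the past, the draw of $x_t$ is independent of $f_t$, so taking expectations bounds the regret. The bound on the loads follows from Lemma 9 and the number of phases. □

## 5 LOWER BOUNDS

In this section, $\mathcal X$ is the Euclidean unit ball and $L=1$.

**Theorem 11.** *Let $\alpha\in[0,1/3]$, $R\ge1$ and $T/R\ge(10d)^{14}$. Consider any randomized player, with any number of slots.*

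*(i) If $\mathbb E[\mathcal R_T]\le R$ against all oblivious adversaries, then one of them forces $\mathbb E[\nu_T]=\Omega(d\log(T/R))$.*

*(ii) If $\mathbb E[\mathcal R_T]\le R$ against all adaptive adversaries, then one of them forces $\mathbb E[\nu_T]=\Omega(d^2\log(T/R))$.*

We first give two constructions for $\alpha=0$. Their losses are convex and 1-Lipschitz on all of $\mathbb R^d$.

**Lemma 12.** *Let $J\ge1$ be an integer and $T\ge dJ$. There is a distribution over loss sequences for which $\mathbb E[\nu_T]\le dJ/4$ implies $\mathbb E[\mathcal R_T]\ge3^{-J}T/(4\sqrt d)$.*

*Proof.* Start with the box $S_0=[-1/\sqrt d,1/\sqrt d]^d$. In stage $i=1,\dots,dJ$, take the next coordinate in cyclic order, and obtain $S_i$ by keeping the first or last third of $S_{i-1}$ in that coordinate, with equal probability. Use the loss $\operatorname{dist}(x,S_i)$ for $\lfloor T/(dJ)\rfloor$ rounds. Any remaining losses are zero. Every point of the final box has total loss zero.

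Let $\delta=3^{-J}/\sqrt d$, and call a point *good* in stage $i$ if its distance to $S_i$ is less than $\delta$. A point that is not good never becomes good. The two candidates for the next box are at least $2\delta$ apart, so a good point remains good with probability at most $1/2$.

Thus, from the stage in which it is first played, each point is good for at most two stages in expectation. At least $dJ-2\mathbb E[\nu_T]\ge dJ/2$ stages, in expectation, contain no good decision. Each of them costs at least $\delta T/(2dJ)$. □

The adaptive adversary will make $\Omega(d)$ points useless with a single cut. The next lemma shows that it can cut $\Omega(d)$ times at each scale while keeping a point that satisfies all the cuts.

**Lemma 13.** *Let $d\ge3$ and $n=\lfloor d/3\rfloor$. Consider $J$ epochs of $n$ steps each, and put $\delta_i=10^{-k}/\sqrt d$ for a step $i$ in epoch $k\in\{1,\dots,J\}$. Before step $i$, a subspace $V_i$ of dimension at most $n+1$ is revealed. One can choose unit vectors $u_i\perp V_i$ online so that the walk $c_1=0$, $c_{i+1}=c_i+\delta_iu_i$ satisfies*
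$$\|c_j\|\le1/9,\qquad\langle u_i,c_j-c_i\rangle\ge\delta_i/2\quad\text{for all }j>i.$$

*Proof.* Let $c$ be the current position and $\bar c$ the position at the start of the current epoch. For a step $i$ taken $a\ge1$ epochs earlier, define
$$\omega_i:=2^{a+2}\langle u_i,c-\bar c\rangle/\delta_i.$$
Choose the next direction $u$ orthogonal to the revealed subspace, to the earlier directions of this epoch, and to every $u_i$ with $|\omega_i|\ge1$.

The step changes $\omega_i$ by $4\cdot5^{-a}\langle u_i,u\rangle$. The directions within each epoch are orthonormal, so the change in the vector $\omega$ has squared norm at most $16\sum_{a\ge1}25^{-a}<1$. Choose the sign of $u$ so that this change has nonpositive inner product with $\omega$. Then $\|\omega\|^2\le n-1$ before each step. There are consequently at most $(n+1)+2(n-1)<d$ orthogonality constraints, and $u$ exists.

No $|\omega_i|$ exceeds $2$. Hence $\langle u_i,c-c_i\rangle$ equals $\delta_i$ from step $i$ to the end of its epoch, and later changes by at most $\sum_{a\ge1}2^{-a-1}\delta_i=\delta_i/2$. Finally, the displacement within epoch $k$ is at most $10^{-k}$, which gives the bound on $\|c_j\|$. □

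**Lemma 14.** *Let $d\ge3$, $n=\lfloor d/3\rfloor$, $W=n^2J$ and $\delta=10^{-J}/\sqrt d$, for an integer $J\ge1$. If $T\ge32W^{3/2}/\delta$, there is an adaptive adversary for which $\mathbb E[\nu_T]\le W/2$ implies $\mathbb E[\mathcal R_T]\ge\delta^2T/(256\sqrt W)$.*

*Proof.* The adversary maintains the walk of Lemma 13, with current position $c$. It also keeps an initially empty list of *live* points and a unit vector $g$, initially arbitrary. Let $G$ be the sum of the vectors $g$ over all completed rounds. The loss is
$$f_t(x)=\frac12\max_i\Big(\frac\delta4-\langle u_i,x-c_i\rangle\Big)_++\frac\delta{16}\langle g,x-c\rangle,$$
where the maximum is over the steps taken so far, and is zero if there are none.

After each round in which the player uses a new point, the adversary does the following.

1. It adds the point to the live list.
2. If there are $n$ live points, it takes a step of the walk orthogonal to $G$ and to all $x-c$ with $x$ live, and empties the list.
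3. It chooses a new $g$ orthogonal to $G$ and to all $x-c$ with $x$ live.

Once $W$ distinct points have been played, all further losses are zero and $G$ is no longer updated.

A live point has nonnegative loss. For a point removed from the list, the first term of $f_t$ is at least $\delta/8$, and the second is always at least $-\delta/8$. Only new points can therefore have negative loss, and the player's total loss is at least $-\delta W/8$.

Because $c$ always moves orthogonally to $G$, the linear terms of all the losses sum to $(\delta/16)\langle G,x-c\rangle$, with the final $G$ and $c$. By Lemma 13, the first term of every loss vanishes on the ball of radius $\delta/4$ around the final $c$. This ball lies in $\mathcal X$, so
$$\mathcal R_T\ge\frac{\delta^2\|G\|}{64}-\frac{\delta W}8.$$

With probability at least $1/2$, we have $\nu_T<W$. The game then consists of at most $W$ runs with constant $g$, each orthogonal to the sum of the preceding runs. Thus $\|G\|^2$ is the sum of the squared run lengths, which is at least $T^2/W$. We conclude that
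$$\mathbb E[\mathcal R_T]\ge\frac{\delta^2T}{128\sqrt W}-\frac{\delta W}8\ge\frac{\delta^2T}{256\sqrt W}.\qquad\square$$

*Proof of Theorem 11.* We turn the given player into one for the losses above. Set $\epsilon=\sqrt{R/T}$. On receiving $f_t$, pass her the loss
$$\tilde f_t(x)=\tfrac13\big(\epsilon f_t(x/\epsilon)+(\|x\|-\epsilon)_+\big)+\tfrac\alpha2\|x\|^2,$$
which is 1-Lipschitz and $\alpha$-strongly convex on $\mathcal X$. When she selects $x_t$, play the projection $y_t$ of $x_t/\epsilon$ onto $\mathcal X$. This does not increase the number of distinct decisions.

We have $\tilde f_t(x_t)\ge\epsilon f_t(y_t)/3$, and $\tilde f_t(\epsilon y)\le\epsilon f_t(y)/3+\epsilon^2/6$ for all $y\in\mathcal X$. The new player's expected regret is therefore at most
$$\frac{3R}\epsilon+\frac{\epsilon T}2\le\frac TZ,\qquad\text{where }Z:=\tfrac14\sqrt{T/R}\ge10^6d^7.$$
Let $J=\lfloor\frac16\log_{10}Z\rfloor\ge1$. Then $J=\Omega(\log(T/R))$ and
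$$T\ge Z\ge1000^{J+1}d^{7/2}.$$

These inequalities give $T\ge dJ$ and $4\sqrt d\,3^J<Z$. Lemma 12 thus forces $\mathbb E[\nu_T]>dJ/4$ on average over the sequences, and hence on one of them. This proves (i), and also (ii) for $d\le2$.

For $d\ge3$, they give
$$32W^{3/2}/\delta\le32d^{7/2}J^{3/2}10^J\le T,\qquad 256\sqrt W/\delta^2\le256d^2\sqrt J\,100^J<Z.$$
Lemma 14 thus forces $\mathbb E[\nu_T]>W/2=\Omega(d^2J)$, which proves (ii). □

Mollification changes the losses by an arbitrarily small amount. Theorem 11 therefore also holds for the continuously differentiable losses considered by Karimi et al.

## 6 CONCLUSION

The polynomial cost of consistency in online convex optimization comes from charging for returns to earlier decisions. When these are cached, optimal regret takes $O(d\log T)$ loads against oblivious adversaries and $O(d^2\log T)$ against adaptive ones. In the range of Theorem 11, neither count can be improved, and against oblivious adversaries two slots are as good as an unlimited cache, up to constant factors.

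SOLO adds only constant overhead to gradient descent, whereas COLO integrates and samples over the domain. It remains open whether a comparably cheap method can attain our bounds. The exact load count also remains open when $T/R$ is a small power of $d$.

## References

*A Few Experts Suffice: Near-Optimal (Private) Online Learning with Limited Subscriptions.* arXiv:2612.28113, 2026.

J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

N. Agarwal, S. Kale, K. Singh, and A. Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.

O. Anava, E. Hazan, and S. Mannor. Online learning for adversaries with memory: Price of past mistakes. In *NIPS*, 2015.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.

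L. Chen, Q. Yu, H. Lawrence, and A. Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. In *NeurIPS*, 2020.

S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv preprint, 2016.

M. R. Karimi, A. Krause, S. Lattanzi, and S. Vassilvitskii. Consistent online optimization: Convex and submodular. In *AISTATS*, 2019.

W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In *COLT*, 2015.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 2015.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

V. H. Nguyen. Dimensional variance inequalities of Brascamp–Lieb type and a local approach to dimensional Prékopa's theorem. *Journal of Functional Analysis*, 2014. arXiv:1302.4589.

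A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

U. Sherman and T. Koren. Lazy OCO: Online convex optimization on a switching budget. In *COLT*, 2021. Corrected version: arXiv:2102.03803.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
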